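# Mean estimation of truncated mixtures of two Gaussians in every dimension: A calibrated gradient approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the means $\pm\mu$ of a balanced mixture of two $d$-dimensional Gaussians when an arbitrary known truncation lets only an $\alpha$ fraction of the data through. For this problem, Nagarajan, Panageas, Vaidya and Yu give a gradient rule that converges globally when $d=1$, in $\tilde O(\alpha^{-2(B+1)}\epsilon^{-2})$ iterations if $|\mu|\le B$. In higher dimensions, only local convergence is known for general truncations.

We give an explicit gradient rule that converges globally, at a linear rate, in every dimension and for every truncation. It needs $\alpha^{-4}\,\mathrm{poly}(B,\log(1/\alpha))\log(2/\epsilon)$ iterations, independently of $d$. The rule also works with finitely many samples. It yields a polynomial time estimator which, for $|\mu|\ge1$ and small $\epsilon$, uses $\tilde O((d/\alpha^2+1/\alpha^4)/\epsilon^2)$ samples. We prove that this is optimal in $d$, $\alpha$ and $\epsilon$ simultaneously, up to logarithmic factors.

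## 1 Introduction

A sample is truncated when the chance of recording an observation depends on its value. Estimators that ignore this selection are biased. Correcting them is especially difficult in latent variable models, whose likelihood is already non-convex. The basic test case is the mixture $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ with known $\Sigma$. Without truncation, Expectation-Maximization (EM) converges globally for this model [4, 20] and nearly attains the minimax rate [19].

For a single Gaussian, Daskalakis, Gouleakis, Tzamos and Zampetakis [3] showed that stochastic gradient descent handles an arbitrary known truncation set. Later work treats unknown sets with additional structure [10, 17], still for one Gaussian. Tai and Aragam [15] obtain finite sample guarantees for univariate mixtures under censoring, where the number of lost observations is revealed.

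The work closest to ours begins with Nagarajan and Panageas [13]. They proved that population EM for the truncated symmetric mixture converges almost surely when $d=1$. For $d>1$ they proved local convergence at rate $1-\Omega(\alpha^6)$, and global convergence for rotation invariant truncations. They also found a rectangle in the plane that creates spurious fixed points.

Since the EM step is implicit, Nagarajan, Panageas, Vaidya and Yu [14] replaced it by a gradient step, called Gradient-Truncated EM. Their main theorem rests on perturbed gradient descent [7]. It concerns $d=1$ and gives accuracy $\epsilon$ after $\tilde O(\alpha^{-2(B+1)}\epsilon^{-2})$ iterations. The published version [12] adds local convergence for $d>1$. Global convergence in higher dimensions and the finite sample problem are left open in [14], and we know of no later published solution.

**Technical challenges in higher dimensions** On the line, the likelihood ratio of two candidate models is monotone in $|x|$. Hence the gradient has the correct sign under every truncation. In higher dimensions the ratio $\cosh(\mu\cdot x)/\cosh(\lambda\cdot x)$ involves two projections, which the truncation can correlate arbitrarily.

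It is natural to work with the matrix $\mu\mu^T$, because the density ratio to a truncated standard Gaussian is increasing in $x^T\mu\mu^Tx$. Two obstacles remain. The normalizing constant is unknown and spoils this monotonicity. Moreover, a rate of convergence requires showing that no truncation of mass $\alpha$ makes $(\mu\cdot x)^2$ nearly a function of a different quadratic form.

**Our results and techniques** We introduce a rule called Calibrated Gradient EM.

**Theorem 1.1 (Informal Statement).** *Let $d\ge1$ and $|\mu|\le B$, and let the truncation function be arbitrary, with mass at least $\alpha$. From every initialization, population Calibrated Gradient EM finds $\pm\mu$ to accuracy $\epsilon$ in*
$$\alpha^{-4}\,\mathrm{poly}\big(B,\log(1/\alpha)\big)\,\log(2/\epsilon)$$
*iterations. If $d=1$, then $\lceil\log_2(2B/\epsilon)\rceil$ iterations suffice.*

Compared with [14], the dimension is arbitrary, the dependence on $1/\epsilon$ is logarithmic, and $B$ no longer appears in the exponent. The rule is deterministic and needs no separation between the components. For $d=1$ it is Gradient-Truncated EM with normalized steps. For $d>1$ it is a different rule, with matrix iterates, and we make no claim about global convergence of the unmodified one.

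**Theorem 1.2 (Informal Statement).** *Suppose $|\mu|\ge b$ for some $b\in(0,1]$, with no upper bound on $|\mu|$. Given an oracle for the truncation function, a polynomial time algorithm finds $\pm\mu$ to accuracy $\epsilon$ from*
$$\tilde O\left(\frac1{b^2\epsilon^2}\Big(\frac d{\alpha^2}+\frac1{\alpha^4}\Big)+\frac{d}{b^4\alpha^{O(1)}}\right)$$
*samples. For $\epsilon\le\alpha b/4$, every estimator needs the first term, up to a constant factor.*

The second term does not depend on $\epsilon$. Its exponent of $\alpha$ is large, and we do not claim that it is optimal.

Our rule maintains a quadratic form. It reweights the truncated standard Gaussian so that this form has the same law as under the data. It then takes a likelihood gradient step from the reweighted model. The reweighting removes both the normalizing constant and $|\mu|$ from the search for the direction of $\mu$. The main estimate is a dimension-free anti-concentration bound for one quadratic form conditioned on another (Lemma 4.1).

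Several ingredients come from elsewhere. Alternating calibration with gradient steps is the idea of the Isotron of Kalai and Sastry [9, 8], and the first inequality in Lemma 3.2 adapts their argument. Lifting to matrices is familiar from phase retrieval [1]. Normalized steps of geometrically decreasing length were analyzed by Goffin [5]. Polynomial anti-concentration was brought to truncated statistics in [3]. Regularized Gaussian integration by parts is a standard way to study laws of polynomials; see [11]. Our final refinement step is classical Fisher scoring.

## 2 Background

### 2.1 Truncated Mixture Model

We use the setting of [13, 14]. After the change of variables $x\mapsto\Sigma^{-1/2}x$ we have $\Sigma=I$, so all errors and norms are Mahalanobis in the original coordinates. Let $\gamma$ be the standard Gaussian measure, and let
$$p_\lambda(x)=\tfrac12\mathcal N(x;\lambda,I)+\tfrac12\mathcal N(x;-\lambda,I)=e^{-|\lambda|^2/2}\cosh(\lambda\cdot x)\,p_0(x).$$
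A truncation function is a measurable map $S:\mathbb R^d\to[0,1]$. Put $\alpha_\lambda=\int Sp_\lambda$. We write $P_\lambda$ for the law with density $Sp_\lambda/\alpha_\lambda$, and $\mathbb E_\lambda$ for its expectation. The data follow $P_\mu$.

**Assumption 2.1.** $\alpha_\mu\ge\alpha$ for a known $\alpha\in(0,1]$.

**Assumption 2.2.** $|\mu|\le B$ for a known $B\ge1$.

Both assumptions are in force unless we say otherwise. We write
$$m=|\mu|,\qquad \mu=mu\ \text{ with }|u|=1,\qquad U=uu^T,\qquad \Lambda=1+B^2+\log(1/\alpha).$$
The error of an estimate is $\operatorname{dist}(\lambda,\mu)=\min_\pm|\lambda\pm\mu|$, and the target accuracy is $\epsilon\in(0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Matrices carry the Frobenius inner product.

Let $\psi_\lambda(x)=x\tanh(\lambda\cdot x)$. The score of $P_\lambda$ is $\psi_\lambda-\mathbb E_\lambda\psi_\lambda$. The gradient of the population negative log-likelihood and the Fisher information are therefore
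$$g(\lambda)=\mathbb E_\lambda\psi_\lambda-\mathbb E_\mu\psi_\lambda,\qquad F(\lambda)=\operatorname{Cov}_\lambda(\psi_\lambda).$$
Gradient-Truncated EM is the rule $\lambda\leftarrow\lambda-\eta g(\lambda)$.

### 2.2 Probabilistic tools

Let $H(R,R')=\|\sqrt{dR}-\sqrt{dR'}\|_2$ be the Hellinger distance. By Cauchy–Schwarz,
$$|\mathbb E_Rf-\mathbb E_{R'}f|\le H(R,R')\big(\|f\|_{L^2(R)}+\|f\|_{L^2(R')}\big).\tag{2.1}$$
The derivative of $\sqrt{dP_\lambda}$ in a direction $\Delta$ has $L^2$ norm $\frac12(\Delta^TF(\lambda)\Delta)^{1/2}$. Since $|\tanh z|\le|z|$, integration along a segment gives
$$H(P_\lambda,P_{\lambda+\Delta})\le\sup_{\lambda'\in[\lambda,\lambda+\Delta]}\|\Delta\cdot x\|_{L^4(P_{\lambda'})}\,\|\lambda'\cdot x\|_{L^4(P_{\lambda'})}.\tag{2.2}$$

We use three known results.

**Fact 2.3 (Bernstein's inequality; see [18]).** *If $W$ is symmetric with $\|W\|_F\le1$, then $\gamma(|x^TWx-\operatorname{tr}W|>r)\le2e^{-cr}$ for all $r>0$.*

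**Fact 2.4 (Carbery–Wright [2]).** *If $f\ge0$ is a polynomial of degree at most two in a Gaussian vector and $\mathbb Ef>0$, then $\Pr(f\le r\,\mathbb Ef)\le C\sqrt r$ for all $r>0$.*

In particular, let $z$ be a Gaussian vector with $\mathbb E|z|^2\ge\sigma^2>0$. Then
$$\Pr(|z|\le r)\le\frac{Cr}\sigma,\qquad \mathbb E\frac1{|z|^2+r^2}=\int_0^\infty\frac{2s\Pr(|z|\le s)}{(s^2+r^2)^2}\,ds\le\frac C{\sigma r}.\tag{2.3}$$

**Fact 2.5 ([18, Theorem 5.39 and Remark 5.40]).** *Suppose $\Pr(|v\cdot x|>r)\le2e^{-r^2/K^2}$ for all unit $v$ and all $r>0$. Take $n\ge d+\log(2/\delta)$ independent copies of $x$. With probability at least $1-\delta$, their empirical second moment matrix is within $CK^2\sqrt{(d+\log(2/\delta))/n}$ of $\mathbb Exx^T$ in operator norm.*

## 3 Calibrated Gradient EM

Let $A$ be symmetric with $\|A\|_F=1$, and let $\pi(x)$ be a Borel function of $x^TAx$. Draw $X\sim P_\mu$, and then draw $Y$ from $P_0$ conditioned on $\pi(Y)=\pi(X)$. We call the law $Q$ of $Y$ the *calibrated model*. In terms of $\rho=p_\mu/(\alpha_\mu p_0)$,
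$$dP_\mu=S\rho\,d\gamma,\qquad dQ=S\bar\rho\,d\gamma,\qquad\text{where }\bar\rho=\mathbb E_0[\rho\mid\pi].$$
Define
$$G(A)=\mathbb E[XX^T-YY^T].$$
This is the gradient at $W=0$ of the population log-likelihood of the model proportional to $e^{x^TWx}dQ$. Like $g$, it is a difference of a data moment and a model moment.

The population rule takes $\pi(x)=x^TAx$, so that $\langle G(A),A\rangle=0$. In Section 5 we round $x^TAx$ to a grid, which lets us draw $Y$ by rejection sampling. Our lemmas cover both choices.

For small absolute constants $c_0,c_1\le1/4$, set
$$\kappa=\frac{c_0\alpha^2}{\Lambda^{10}},\quad \omega=\frac{c_1\alpha^4\epsilon}{\Lambda^4},\quad r_j=\sqrt2\,(1-\kappa^2)^{j/2},\quad T=\Big\lceil\frac2{\kappa^2}\log\frac{4B}\omega\Big\rceil,\quad J=\Big\lceil\log_2\frac{2B}\epsilon\Big\rceil.$$
Start from any $A_0\succeq0$ with $\|A_0\|_F=1$. For $j<T$, put $W_j=G(A_j)$ and
$$\tilde A_{j+1}=A_j+\kappa r_j\frac{W_j}{\|W_j\|_F},\qquad A_{j+1}=\frac{\tilde A_{j+1}}{\|\tilde A_{j+1}\|_F},\tag{Direction}$$
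with the convention $0/0=0$. Let $v$ be a unit eigenvector of $A_T$ for its largest eigenvalue. Start from $\ell_0=B/2$ and, for $j<J$, put
$$\ell_{j+1}=\ell_j-2^{-j-2}B\operatorname{sgn}M(\ell_j),\qquad M(\ell)=\mathbb E_{\ell v}(v\cdot x)^2-\mathbb E_\mu(v\cdot x)^2.\tag{Length}$$
The output is $\ell_Jv$.

When $d=1$ we take $v=1$ and skip (Direction). For $\ell>0$, both $x^2$ and $x\tanh(\ell x)$ increase with $|x|$, and $dP_\ell/dP_m$ is monotone in $|x|$. So $M(\ell)$ and $g(\ell)$ both have the sign of $\ell-m$, and (Length) is Gradient-Truncated EM with normalized steps.

We now prove two lemmas that serve both phases. Call a law $R$ *tame* if $\int(dR/d\gamma)^2d\gamma\le e^{4\Lambda}$.

**Lemma 3.1.**

*(a) Let $R$ be tame, $|v|=1$, and $W$ symmetric with $\|W\|_F\le1$. Then $R(|v\cdot x|>r)\le2e^{-cr^2/\Lambda}$ and $\|x^TWx-\operatorname{tr}W\|_{L^2(R)}\le C\Lambda$.*

*(b) We have $\int\rho^2d\gamma\le e^{2\Lambda}$. The law $P_\mu$ and every calibrated model are tame.*

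*(c) If $|\lambda-\mu|\le\alpha$, then $|\alpha_\lambda-\alpha_\mu|\le|\lambda-\mu|/2$, $\alpha_\lambda\ge\alpha/2$, the law $P_\lambda$ is tame, and*
$$H(P_\lambda,P_\mu)\le C\Lambda\,|\lambda-\mu|\max(|\lambda|,|\mu|).$$

*Proof.* (a) For every event $E$, Cauchy–Schwarz gives
$$R(E)\le\min\{1,e^{2\Lambda}\gamma(E)^{1/2}\}\le e^{1/4}\gamma(E)^{1/(16\Lambda)}.$$
Apply the Gaussian tail bound and Fact 2.3.

(b) Direct integration gives $\int\rho^2d\gamma=\cosh(m^2)/\alpha_\mu^2\le e^{2\Lambda}$. By $S\le1$ and conditional Jensen, $\int S^2\bar\rho^2d\gamma\le\int S\bar\rho^2d\gamma\le\int S\rho^2d\gamma$.

(c) By Pinsker's inequality for the components, $p_\lambda$ and $p_\mu$ are within $|\lambda-\mu|/2$ in total variation. This gives the claims about $\alpha_\lambda$. Tameness follows from $\cosh(|\lambda|^2)/\alpha_\lambda^2\le4e^{(B+1)^2}/\alpha^2\le e^{4\Lambda}$. This holds along the whole segment from $\mu$ to $\lambda$, so (a) and (2.2) give the last claim. □

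**Lemma 3.2.** *Let $0\le a'<a\le B$, $k=a^2-a'^2$, and $\phi(s)=\log\cosh(a\sqrt s)-\log\cosh(a'\sqrt s)$. Let $s(x)=(v\cdot x)^2$ for a unit vector $v$. Suppose that two laws $R,R'$ satisfy*
$$\log\frac{dR}{dR'}=\phi(s)-\phi(h)$$
*for a function $h(x)\ge0$, that $s$ and $h$ are integrable under both, and that $\mathbb E_Rh=\mathbb E_{R'}h$. Suppose also that some $R_0\in\{R,R'\}$ is tame and has $R_0(|s-h|<\delta)\le1/4$, where $0<\delta\le1$. Then, with $H=H(R,R')$,*
$$\mathbb E_Rs-\mathbb E_{R'}s\ge\frac{8H^2}k\qquad\text{and}\qquad H\ge\frac{ck\delta}\Lambda.$$

*Proof.* With $z=\sqrt s$,
$$\phi'(s)=\int_{a'}^a\frac{\tanh(tz)+tz\operatorname{sech}^2(tz)}{2z}\,dt.$$
Since $y/(1+y)\le\tanh y\le y$ for $y\ge0$, we get
$$\frac k{4(1+B\sqrt s)}\le\phi'(s)\le\frac k2.\tag{3.1}$$
Thus $s-h$ has the sign of $dR-dR'$, and $|s-h|\ge\frac2k|\log(dR/dR')|$. Therefore
$$\mathbb E_Rs-\mathbb E_{R'}s=\int(s-h)(dR-dR')\ge\frac2k\int\log\frac{dR}{dR'}\,(dR-dR')\ge\frac{8H^2}k.$$
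The last step uses $(y-y')\log(y/y')\ge4(\sqrt y-\sqrt{y'})^2$.

By Lemma 3.1(a), with $R_0$-probability at least $1/2$ we have both $s\le C\Lambda$ and $|s-h|\ge\delta$. On this event, (3.1) gives $|\phi(s)-\phi(h)|\ge ck\delta/\Lambda$. The second claim follows because $k\delta/\Lambda\le1$ and, for the appropriate sign,
$$H^2=\mathbb E_{R_0}\big(1-e^{\pm(\phi(s)-\phi(h))/2}\big)^2.\qquad\square$$

## 4 Convergence of Population Calibrated Gradient EM

We first show that $(u\cdot x)^2$ cannot be predicted too accurately from a different quadratic form, whatever the truncation.

**Lemma 4.1.** *Let $A$ be symmetric with $\|A\|_F=1$ and $\theta=\|A-\langle A,U\rangle U\|_F>0$. For every Borel $h:\mathbb R\to\mathbb R$,*
$$P_\mu\Big(\big|(u\cdot x)^2-h(x^TAx)\big|<c\,\theta\alpha^2\Lambda^{-8}\Big)\le\frac14.$$

*Proof.* Put $q=x^TAx$. For $0<r\le1/2$, let $E$ be the event $|(u\cdot x)^2-h(q)|<\theta r^2$. We will prove that, for $x\sim\mathcal N(\mu,I)$,
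$$\Pr(E)\le C(1+m)\,r\log^3(1/r).\tag{4.1}$$
Since $E$ is invariant under $x\mapsto-x$, we have $P_\mu(E)\le\Pr(E)/\alpha$. The lemma then follows on taking $r=c\alpha\Lambda^{-4}$.

It suffices to prove (4.1) for smooth, compactly supported $h$. Indeed, every Borel $h$ is an almost everywhere limit of such functions under the law of $q$. The inequality defining $E$ is strict, so Fatou's lemma applies.

*Step 1: a vector field tangent to the level sets of $q$.* Choose coordinates $x=(t,y)$ with $t=u\cdot x$. Then $t\sim\mathcal N(m,1)$ and $y\sim\mathcal N(0,I_{d-1})$ are independent. Write
$$A=\begin{pmatrix}a&w^T\\w&K\end{pmatrix},\qquad\text{so that }\theta^2=2|w|^2+\|K\|_F^2\le1.$$
We have $\nabla q=2(\zeta,z)$, where $\zeta=at+w\cdot y$ and $z=tw+Ky$. Define
$$k(t)=\frac t{t^2+r^2},\qquad N=|z|^2+\theta^2r^2,\qquad V=\frac kN\big(|z|^2,\,-\zeta z\big).$$
Then $V\cdot\nabla q=0$ and $V\cdot\nabla(t^2)=2tk|z|^2/N\ge0$. The latter is at least $1/2$ when $|t|\ge r$ and $|z|\ge\theta r$. Since $\mathbb E|z|^2\ge\theta^2/2$, (2.3) shows that these two conditions hold except with probability $Cr$.

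Let $f$ be $t^2-h(q)$ clipped to $[-\theta r^2,\theta r^2]$. Almost everywhere, $V\cdot\nabla f=\mathbf 1_E\,V\cdot\nabla(t^2)$. The function $f$ is bounded and locally Lipschitz, and $\nabla f$, $V$ and the derivatives of $V$ grow at most polynomially. Gaussian integration by parts therefore gives
$$\mathbb E[V\cdot\nabla f]=\mathbb E[f\Phi],\qquad \Phi=(x-\mu)\cdot V-\operatorname{div}V.$$
Consequently,
$$\Pr(E)\le Cr+2\theta r^2\,\mathbb E|\Phi|.\tag{4.2}$$

*Step 2: a pointwise bound on $\Phi$.* Differentiation gives
$$\Phi=\big((t-m)k-k'\big)\frac{|z|^2}N+\frac{k\,(w\cdot z)}N\Big(1-\frac{2\theta^2r^2}N\Big)-\frac{k\zeta}N\Big(t\,w\cdot y+y^TKy-\operatorname{tr}K+\frac{2z^TKz}N\Big).$$
Put
$$\Gamma=1+|t-m|+\frac{|w\cdot y|}\theta+\frac{|y^TKy-\operatorname{tr}K|}{\|K\|_F},$$
omitting the last term if $K=0$. We have
$$|kt|\le1,\qquad|\zeta|\le m+\Gamma,\qquad|k\zeta|\le(1+|k|)\Gamma,\qquad\frac{|k\,(w\cdot z)|}N\le\frac{|k|\theta}{\sqrt N}\le k^2+\frac\theta N.$$
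It follows that
$$|\Phi|\le3(1+m)\Gamma^2Z,\qquad Z=|k|+|k'|+k^2+\frac\theta N+(1+|k|)\frac{\|K\|_F}N.$$

*Step 3: integration.* The variable $t$ has density at most one, and $k^2,|k'|\le1/(t^2+r^2)$. Hence $\mathbb E|k|\le C\log(1/r)$ and $\mathbb E(k^2+|k'|)\le C/r$.

Now apply (2.3) twice, first with $\mathbb E|z|^2\ge\theta^2/2$ and then with $\mathbb E[|z|^2\mid t]\ge\|K\|_F^2$. This gives
$$\mathbb E\frac\theta N\le\frac C{\theta r},\qquad\mathbb E\Big[\frac{\|K\|_F}N\,\Big|\,t\Big]\le\frac C{\theta r}.$$
Thus $\mathbb EZ\le C\log(1/r)/(\theta r)$. Also $Z\le C/(\theta r^3)$ everywhere, and $\Pr(\Gamma>s)\le Ce^{-cs}$ by Fact 2.3. Splitting the expectation at $\Gamma=C\log(1/r)$ yields
$$\mathbb E|\Phi|\le\frac{C(1+m)\log^3(1/r)}{\theta r}.$$
Together with (4.2), this proves (4.1). □

The next lemma shows that the calibrated gradient points towards $U$ on an entire hemisphere.

**Lemma 4.2.** *Let $m>0$, $\|A\|_F=1$ and $D=\|A-U\|_F\in(0,\sqrt2]$. For every choice of $\pi$, the matrix $G=G(A)$ satisfies*
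$$\langle G,U\rangle\ge4\kappa D\,\|G\|_F\qquad\text{and}\qquad\langle G,U\rangle\ge\kappa^2m^2D^2.$$

*Proof.* Since $\langle A,U\rangle\ge0$, we have $\theta^2=D^2(1+\langle A,U\rangle)/2\ge D^2/2$.

Put $s=(u\cdot x)^2$, and define $h\ge0$ by $\cosh(m\sqrt h)=\mathbb E_0[\cosh(\mu\cdot x)\mid\pi]$. Then $h$ is a function of $\pi$, and hence of $x^TAx$. Moreover,
$$\frac{dP_\mu}{dQ}=\frac{\cosh(m\sqrt s)}{\cosh(m\sqrt h)}.$$
The function $h$ is at most a constant multiple of $\bar\rho$, and $\mathbb E_Q\bar\rho=\int S\bar\rho^2d\gamma<\infty$. As $\pi$ has the same law under $P_\mu$ and $Q$, we get $\mathbb E_\mu h=\mathbb E_Qh<\infty$.

By Lemma 4.1, Lemma 3.2 applies with $a=m$, $a'=0$, $R=R_0=P_\mu$, $R'=Q$ and $\delta=cD\alpha^2\Lambda^{-8}$. With $H=H(P_\mu,Q)$, it gives
$$\langle G,U\rangle\ge\frac{c\delta H}\Lambda\qquad\text{and}\qquad\langle G,U\rangle\ge\frac{cm^2\delta^2}{\Lambda^2}.$$
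Finally, apply (2.1) and Lemma 3.1 to $x^TWx-\operatorname{tr}W$, and take the supremum over $\|W\|_F\le1$. This shows that $\|G\|_F\le C\Lambda H$. Both claims follow if $c_0$ is small enough. □

We analyze (Direction) for general matrices $W_j$, so that the result also applies to sampled gradients.

**Lemma 4.3.** *Run (Direction) with symmetric matrices $W_j$ such that $\langle W_j,A_j\rangle=0$, and put $D_j=\|A_j-U\|_F$. Suppose that whenever $mD_j\ge\omega/4$ and $D_j\le\sqrt2$, we have*
$$W_j\ne0\qquad\text{and}\qquad\langle W_j,U\rangle\ge\kappa D_j\|W_j\|_F.\tag{4.3}$$
*Then $\operatorname{dist}(mv,\mu)\le\omega$.*

*Proof.* If $m\le\omega/\sqrt2$, every unit vector $v$ satisfies the conclusion. Otherwise put $\tau=\omega/(4m)$, so that $2\tau<\sqrt2$. We show by induction that
$$D_j\le\max(r_j,2\tau).$$
This holds for $j=0$ because $A_0\succeq0$.

Orthogonality gives $\|\tilde A_{j+1}\|_F\ge1$. So $A_{j+1}$ is the projection of $\tilde A_{j+1}$ onto the unit ball, and $D_{j+1}\le\|\tilde A_{j+1}-U\|_F$.

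If $D_j<\tau$, then $D_{j+1}\le\tau+\kappa r_j\le\max(2\tau,2\kappa r_j)\le\max(2\tau,r_{j+1})$.

If $D_j\ge\tau$, then (4.3) gives
$$D_{j+1}^2\le D_j^2-2\kappa^2r_jD_j+\kappa^2r_j^2.$$
When $D_j\le r_j$, convexity in $D_j$ bounds the right side by $\max(\kappa^2,1-\kappa^2)r_j^2=r_{j+1}^2$. When $r_j<D_j\le2\tau$, the right side is at most $D_j^2$. This completes the induction.

The choice of $T$ gives $r_T\le\omega/(2B)\le2\tau$, so $D_T\le2\tau$. Among rank one projections, $vv^T$ is closest to $A_T$. Therefore
$$\operatorname{dist}(v,u)\le\|vv^T-U\|_F\le2D_T\le\omega/m.\qquad\square$$

**Lemma 4.4.** *Suppose $\operatorname{dist}(mv,\mu)\le\omega$. If $\ell\in[0,B]$ and $|\ell-m|\ge\epsilon/4$, then $M(\ell)$ has the sign of $\ell-m$, and $|M(\ell)|\ge c\alpha^4\epsilon^2/\Lambda^2$.*

*Proof.* Changing the sign of $v$ if necessary, assume $|mv-\mu|\le\omega\le\alpha$. We apply Lemma 3.2 with $\{a,a'\}=\{\ell,m\}$, $R=P_{av}$, $R'=P_{a'v}$ and $R_0=P_{mv}$. Here $h$ is the constant defined by $\phi(h)=\log\mathbb E_{R'}e^{\phi(s)}$. It exists because $\phi$ increases from $0$ to $\infty$.

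The set $\{t:|t^2-h|<\delta\}$ has length at most $C\sqrt\delta$, and $\alpha_{mv}\ge\alpha/2$. So we may take $\delta=c\alpha^2$, which gives
$$\operatorname{sgn}(\ell-m)\,\big(\mathbb E_{\ell v}s-\mathbb E_{mv}s\big)\ge\frac{c\alpha^4|\ell^2-m^2|}{\Lambda^2}\ge\frac{c\alpha^4\epsilon(\ell+m)}{4\Lambda^2}.$$
By (2.1) and Lemma 3.1, $|\mathbb E_{mv}s-\mathbb E_\mu s|\le C\Lambda^2\omega m$. For small $c_1$, this is at most half of the last expression. To finish, use $\ell+m\ge\epsilon/4$. □

**Theorem 4.5.** *Let $d\ge1$, and let $S$ and $\mu$ satisfy Assumptions 2.1 and 2.2. For every $A_0\succeq0$ with $\|A_0\|_F=1$, population Calibrated Gradient EM outputs $\hat\mu$ with $\operatorname{dist}(\hat\mu,\mu)\le\epsilon$ after*
$$T+J=O\Big(\frac{\Lambda^{20}}{\alpha^4}\log\frac{\Lambda}{\alpha\epsilon}\Big)$$
*iterations. If $d=1$, it uses only $J=\lceil\log_2(2B/\epsilon)\rceil$ iterations.*

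*Proof.* Lemma 4.2 verifies (4.3), so $\operatorname{dist}(mv,\mu)\le\omega$ by Lemma 4.3. For $d=1$ this bound is immediate.

The iterates of (Length) stay in $[0,B]$. By Lemma 4.4, each step moves towards $m$ unless $|\ell_j-m|<\epsilon/4$. Induction then gives $|\ell_j-m|\le2^{-j-1}B+\epsilon/4$. Hence $\operatorname{dist}(\ell_Jv,\mu)\le\epsilon/2+\omega\le\epsilon$. □

## 5 Finite Samples

The algorithm now receives independent samples from $P_\mu$ and can evaluate $S$. We work in real arithmetic. Gaussian draws, uniform draws and evaluations of $S$ have unit cost, and eigendecompositions take polynomial time. The notation $\tilde O$ hides powers of $\log(2d/(\alpha\epsilon b))$, where $b=1$ if no lower bound on $|\mu|$ is given.

### 5.1 The sampled rule

**Lemma 5.1.** *Under Assumptions 2.1 and 2.2, one can achieve $\operatorname{dist}(\hat\mu,\mu)\le\epsilon$ with probability at least $0.97$, using $\Lambda^{O(1)}\tilde O(d\alpha^{-28}\epsilon^{-4})$ samples and time $\mathrm{poly}(d,1/\epsilon,e^\Lambda)$.*

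*Proof.* *Direction steps.* Put $\xi=\kappa^2\omega^2/128$. At the current matrix $A$, take $\pi(x)=\lfloor x^TAx/\xi\rfloor$. Then $G=G(A)$ satisfies $|\langle G,A\rangle|\le\xi$.

Take $n$ fresh samples $X_i$. For each one, draw points $y\sim\gamma$ and accept with probability $S(y)\mathbf 1\{\pi(y)=\pi(X_i)\}$. Let $Y_i$ be the first accepted point. The $Y_i$ are independent with law $Q$. Put
$$\hat G=\frac1n\sum_{i=1}^n(X_iX_i^T-Y_iY_i^T),\qquad n=\big\lceil C\Lambda^2(d+\log T)/\xi^2\big\rceil.$$
By Lemma 3.1 and Fact 2.5, with probability at least $0.99$ we have $\|\hat G-G\|_{\rm op}\le\xi$ in all $T$ steps.

The Frobenius error of $\hat G$ may be large, so we denoise it. Consider the symmetric matrices $W$ with
$$\langle W,A\rangle=0,\qquad\|W-\hat G\|_{\rm op}\le3\xi,$$
and choose one whose Frobenius norm is within $\xi$ of the minimum. The matrix $G-\langle G,A\rangle A$ is feasible with slack $\xi$, and its norm is at most $\|G\|_F$. So the ellipsoid method [6] finds such a $W$ in polynomial time, and
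$$\|W\|_F\le\|G\|_F+\xi,\qquad\langle W,U\rangle\ge\langle G,U\rangle-4\xi.$$
Suppose that $D=\|A-U\|_F\le\sqrt2$ and $mD\ge\omega/4$. Lemma 4.2 gives $\|G\|_F\ge\langle G,U\rangle\ge8\xi$. Therefore $W\neq 0$ and
$$\langle W,U\rangle\ge\tfrac12\langle G,U\rangle\ge2\kappa D\|G\|_F\ge\kappa D\|W\|_F.$$
Thus Lemma 4.3 applies. This phase uses $nT=\Lambda^{O(1)}\tilde O(d\alpha^{-28}\epsilon^{-4})$ samples.

*Cost of rejection.* Let $\beta(x)$ be the acceptance probability for the cell of $\pi$ containing $x$. By Cauchy–Schwarz and Lemma 3.1(b), this cell has $P_\mu$-mass at most $e^\Lambda\sqrt{\beta(x)}$. At most $2L/\xi+2$ cells meet the set $\{|x^TAx-\operatorname{tr}A|\le L\}$. Hence
$$P_\mu(\beta(X)\le\beta_0)\le C\Lambda^2/L^2+(2L/\xi+2)\,e^\Lambda\sqrt{\beta_0}.$$
We can make this at most $1/(200nT)$ with $L$ and $1/\beta_0$ polynomial in $d$, $1/\epsilon$ and $e^\Lambda$. By Markov's inequality, $200nT/\beta_0$ proposals then suffice with probability at least $0.99$. The algorithm stops if it exceeds this budget.

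*Length steps.* By Lemma 4.4, it suffices to estimate each $M(\ell_j)$ to accuracy $c\alpha^4\epsilon^2/\Lambda^2$. By Chebyshev's inequality, $\Lambda^{O(1)}\tilde O(\alpha^{-8}\epsilon^{-4})$ fresh samples suffice for the data term.

We estimate the model term by rejection sampling from $p_{\ell v}$. Since $1=\int S\rho\,d\gamma\le e^\Lambda\sqrt{\alpha_0}$, the acceptance probability is $\alpha_{\ell v}\ge e^{-B^2/2}\alpha_0\ge e^{-3\Lambda}$. In particular, the variance of $(v\cdot x)^2$ under $P_{\ell v}$ is at most $C\Lambda^2e^{3\Lambda}$. So all these estimates can be made within the stated time, with total failure probability at most $0.01$. The proof of Theorem 4.5 now applies. □

### 5.2 Refinement to the optimal rate

We finish with Gradient-Truncated EM steps preconditioned by $F(\lambda)^{-1}$. The resulting rate comes from the fact that at most one eigenvalue of $F$ can be as small as order $\alpha^4$.

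**Lemma 5.2.** *Let $l=|\lambda|>0$ and $l_1=\min(l,1)$, and suppose $\alpha_\lambda\ge\alpha/2$. Then*
$$F(\lambda)\succeq c\,l_1^2\alpha^4I,\qquad\operatorname{tr}F(\lambda)^{-1}\le\frac C{l_1^2}\Big(\frac{d\Lambda^2}{\alpha^2}+\frac1{\alpha^4}\Big).$$

*Proof.* For a unit vector $v$, the function $f=v\cdot\psi_\lambda$ is even. Under $p_\lambda$ it is therefore distributed as $(v_1t+v_2y)\tanh(lt)$. Here $t\sim\mathcal N(l,1)$ and $y\sim\mathcal N(0,1)$ are independent, $v_1=v\cdot\lambda/l$, and $v_1^2+v_2^2=1$. For $0<\delta\le1/2$, let $E$ be the event $|f-\mathbb E_\lambda f|\le l_1\delta$.

Suppose $|v_2|\ge1/2$. We condition on $t$ and use $|\tanh(lt)|\ge l_1\min(|t|,1)/2$. This gives
$$\Pr(E)\le\mathbb E\min\Big\{1,\frac{C\delta}{\min(|t|,1)}\Big\}\le C\delta\log(1/\delta).$$

Otherwise $|v_1|\ge1/2$, and we condition on $y$. The function $\cosh^2(lt)\,\partial_tf$ has derivative $2v_1l\cosh^2(lt)$, so it has a unique zero $t_0$. Since $\cosh(lt')\ge e^{-l|t-t'|}\cosh(lt)$, for $|t-t_0|\ge\sqrt\delta$ we obtain
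$$|\partial_tf|\ge|v_1|\big(1-e^{-2l\sqrt\delta}\big)\ge c\,l_1\sqrt\delta.$$
As $f$ is monotone on each side of $t_0$, it follows that $\Pr(E)\le C\sqrt\delta$.

In both cases, $\delta=c\alpha^2$ gives $P_\lambda(E)\le2\Pr(E)/\alpha\le1/2$, and hence $v^TF(\lambda)v\ge l_1^2\delta^2/2$. If $v\perp\lambda$, the first case applies and allows $\delta=c\alpha/\Lambda$. By the Courant–Fischer theorem, all eigenvalues except possibly one are then at least $c\,l_1^2\alpha^2/\Lambda^2$. □

**Lemma 5.3.** *Let $|\mu|\ge b$ with $b\in(0,1]$, and put $\epsilon_0=c_2b\alpha^5\Lambda^{-5}$ for a small absolute constant $c_2$. If $|\lambda-\mu|\le\epsilon_0$, then*
$$|\lambda-F(\lambda)^{-1}g(\lambda)-\mu|\le\tfrac12|\lambda-\mu|\qquad\text{and}\qquad\operatorname{Cov}_\mu(\psi_\lambda)\preceq2F(\lambda).$$

*Proof.* Put $\Delta=\mu-\lambda$. Lemmas 3.1(c) and 5.2 apply, with $l_1\ge b/2$ and $l\le2\sqrt\Lambda\,l_1$. For a unit vector $v$, let $f=v\cdot(\psi_\lambda-\mathbb E_\lambda\psi_\lambda)$. Then $|f|\le|v\cdot x|\,|\lambda\cdot x|+Cl\Lambda$.

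Taylor's formula gives
$$p_\mu=p_\lambda+p_\lambda\,\Delta\cdot(\psi_\lambda-\lambda)+\mathcal R.$$
The second derivative of $\mathcal N(x;\pm\lambda',I)$ with respect to $\lambda'$ in direction $\Delta$ is
$$\big((\Delta\cdot(x\mp\lambda'))^2-|\Delta|^2\big)\,\mathcal N(x;\pm\lambda',I).$$
On the segment from $\lambda$ to $\mu$ we have $|\lambda'|\le B+1$. So Cauchy–Schwarz gives $\int|f\mathcal R|\le Cl\Lambda|\Delta|^2$.

Multiply the expansion by $Sf/\alpha_\mu$ and integrate. Since $v$ is arbitrary, we obtain
$$-g(\lambda)=\frac{\alpha_\lambda}{\alpha_\mu}F(\lambda)\Delta+e,\qquad|e|\le\frac{Cl\Lambda|\Delta|^2}\alpha.$$
Therefore
$$|\lambda-F(\lambda)^{-1}g(\lambda)-\mu|\le\frac{|\Delta|^2}\alpha+\frac{C\Lambda^{3/2}|\Delta|^2}{l_1\alpha^5}\le\frac{|\Delta|}2.$$
For the second claim, (2.1) and Lemma 3.1 give
$$|\mathbb E_\mu f^2-\mathbb E_\lambda f^2|\le Cl^2\Lambda^2H(P_\lambda,P_\mu)\le Cl_1^2\Lambda^5|\Delta|\le v^TF(\lambda)v.\qquad\square$$

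**Theorem 5.4.** *Suppose only that Assumption 2.1 holds. There are algorithms running in time $\mathrm{poly}(d,1/\alpha,1/\epsilon,1/b)$ that achieve $\operatorname{dist}(\hat\mu,\mu)\le\epsilon$ with probability at least $0.9$, using the following numbers of samples.*

*(a) For arbitrary $\mu$: $\tilde O(d\alpha^{-28}\epsilon^{-4})$.*

*(b) If $|\mu|\ge b$ for a known $b\in(0,1]$:*
$$\tilde O\left(\frac1{b^2\epsilon^2}\Big(\frac d{\alpha^2}+\frac1{\alpha^4}\Big)+\frac d{b^4\alpha^{48}}\right).$$

*Proof.* *Bounded means.* We first prove the theorem under Assumption 2.2, allowing extra factors $\Lambda^{O(1)}$ in the samples and $e^{O(\Lambda)}$ in the time. Part (a) is then Lemma 5.1.

For (b), run Lemma 5.1 with accuracy $\epsilon_0$. This accounts for the second term, and we are done if $\epsilon\ge\epsilon_0$. Otherwise, rename $\pm\mu$ so that the output $\lambda$ satisfies $|\lambda-\mu|\le\epsilon_0$. Perform $K=\lceil\log_2(2/\epsilon)\rceil$ steps
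$$\lambda\leftarrow\lambda-F(\lambda)^{-1}\Big(\mathbb E_\lambda\psi_\lambda-\frac1n\sum_{i=1}^n\psi_\lambda(X_i)\Big),\qquad n=\Big\lceil\frac{CK}{b^2\epsilon^2}\Big(\frac{d\Lambda^2}{\alpha^2}+\frac1{\alpha^4}\Big)\Big\rceil,$$
each with fresh samples.

By Lemma 5.3, the sampling error of a step has mean square at most $2\operatorname{tr}F(\lambda)^{-1}/n$. By Lemma 5.2, it is at most $\epsilon/8$ except with probability $1/(200K)$.

We compute $\mathbb E_\lambda\psi_\lambda$ and $F(\lambda)$ by rejection sampling from $p_\lambda$, which uses no data. The acceptance probability is at least $\alpha/2$. Both $\|F(\lambda)^{-1}\|_{\rm op}$ and the fourth moments of $\psi_\lambda$ are polynomially bounded. So polynomially many draws limit the additional error to $\epsilon/8$, with the same failure probability.

Each step thus changes an error $r\le\epsilon_0$ into one of at most $r/2+\epsilon/4\le\epsilon_0$. After $K$ steps the error is at most $\epsilon$.

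*Unbounded means.* Put $B_0=C_0\sqrt{\log(2d/(\alpha\epsilon b))}$ for a large constant $C_0$. We reduce to the case $B=4B_0$, where $\Lambda$ is logarithmic and $e^\Lambda$ is polynomial.

A sample has the form $\sigma\mu+Z$. The law of $(\sigma,Z)$ has density at most $1/\alpha$ relative to a uniform sign and an independent standard Gaussian. Hence $Z$ satisfies the hypothesis of Fact 2.5 with squared scale $C\log(e/\alpha)$.

Form the matrix whose rows are $n_1=Cd$ samples, and divide it by $\sqrt{n_1}$. With probability at least $0.99$, it is within $C\sqrt{\log(e/\alpha)}$ in operator norm of $y\mu^T$, for a unit vector $y$. Write its best rank one approximation as $y_0\mu_0^T$ with $|y_0|=1$. Then
$$\operatorname{dist}(\mu_0,\mu)\le\|y_0\mu_0^T-y\mu^T\|_F\le\sqrt2\,\|y_0\mu_0^T-y\mu^T\|_{\rm op}\le B_0.$$
If $|\mu_0|\le3B_0$, then $|\mu|\le4B_0$ and we are done.

Otherwise assume $|\mu_0-\mu|\le B_0$, renaming $\pm\mu$ if necessary. Set
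$$e=\mu_0/|\mu_0|,\qquad a=\mu_0-3B_0e,\qquad\mu'=\mu-a.$$
Then $e\cdot\mu\ge2B_0$ and $2B_0\le e\cdot\mu'\le|\mu'|\le4B_0$. Define
$$x^+=\operatorname{sgn}(e\cdot x)\,x,\qquad\bar S(x)=\tfrac12\big(S(x)+S(-x)\big),\qquad S'(x)=\bar S(x^++a).$$
Replace each fresh sample $X$ by $\pm(X^+-a)$, with an independent uniform sign.

Consider the image of $Sp_\mu$ under $x\mapsto x^+-a$, and the image of $S'p_{\mu'}$ under $x\mapsto x^+$. By the Gaussian tail bound in direction $e$, each is within $2e^{-2B_0^2}$ in $L^1$ of $\bar S(x+a)\mathcal N(x;\mu',I)$. Multiplying by a random sign turns the second image back into $S'p_{\mu'}$.

Consequently $\int S'p_{\mu'}\ge\alpha/2$. Also, a transformed sample is within $4e^{-2B_0^2}/\alpha$ in total variation of the mixture $p_{\mu'}$ truncated by $S'$. For large $C_0$, these errors sum to at most $0.01$ over all samples used.

Run the bounded algorithm on the transformed samples. Choose the sign of its output so that its inner product with $e$ is positive, and add $a$. □

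### 5.3 A matching lower bound

The factor $d/\epsilon^4$ in Theorem 5.4(a) is necessary even without truncation [19]. We now show that the first term in (b) is also necessary. That term dominates when $\epsilon\le\alpha^{23}b$, so for $\epsilon\le\alpha^{23}b/4$ the sample complexity is determined up to logarithmic factors.

**Theorem 5.5.** *Let $d\ge1$, $\alpha,b\in(0,1]$ and $\epsilon\le\alpha b/4$. There is a truncation set with the following property. Suppose an estimator, which may know the set, achieves $\operatorname{dist}(\hat\mu,\mu)\le\epsilon$ with probability at least $2/3$ for all $\mu$ with $b\le|\mu|\le2b$ and $\alpha_\mu\ge\alpha$. Then its number of samples satisfies*
$$n\ge\frac c{b^2\epsilon^2}\Big(\frac d{\alpha^2}+\frac1{\alpha^4}\Big).$$

*Proof.* Take the slab $\{|x_1|\le200\alpha\}$ if $\alpha\le1/200$, and $\mathbb R^d$ otherwise. Consider parameters $\lambda=(\lambda_1,w)$ with $b\le\lambda_1\le2b$ and $|w|\le\alpha b$. The standard normal density exceeds $1/400$ on $[-3,3]$, so all of them have $\alpha_\lambda\ge\alpha$.

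Under $P_\lambda$ we have $\|x_1\|_{L^4}\le C\alpha$, and the other coordinates follow a mixture of $\mathcal N(\pm w,I)$. By (2.2), any two such parameters satisfy
$$d_{\rm TV}(P_\lambda^{\otimes n},P_{\lambda'}^{\otimes n})\le\sqrt n\,H(P_\lambda,P_{\lambda'})\le C\sqrt n\,\alpha b\,\big(\alpha|\lambda_1-\lambda_1'|+|w-w'|\big).\tag{5.1}$$

The estimator distinguishes $(b,0)$ from $(b+3\epsilon,0)$, so the left side of (5.1) is at least $1/3$ for this pair. Hence $n\ge c/(\alpha^4b^2\epsilon^2)$.

For $d\ge2$, take $\mu=(b,w)$ with $w$ uniform in $\{\pm4\epsilon/\sqrt{d-1}\}^{d-1}$. Orient $\hat\mu$ so that its first coordinate is nonnegative, and use it to guess the signs of $w$. When the estimator succeeds, at most a $1/16$ fraction of the guesses are wrong. So the expected fraction of wrong guesses is at most $1/3+1/16<0.4$.

Assouad's lemma [16] bounds this fraction below by $(1-\delta)/2$, where $\delta$ is the largest total variation distance between the $n$-sample laws of adjacent vertices. Thus $\delta\ge0.2$, and (5.1) gives $n\ge c(d-1)/(\alpha^2b^2\epsilon^2)$. Averaging the two bounds and using $\alpha^{-4}\ge\alpha^{-2}$ completes the proof. □

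## 6 Conclusion

Calibrating the model along a quadratic form gives a gradient rule for truncated symmetric mixtures that converges globally in every dimension, at a linear rate independent of the dimension. Followed by preconditioned Gradient-Truncated EM, it attains the minimax sample complexity for small $\epsilon$ in polynomial time, up to logarithmic factors. We have not optimized the powers of $\Lambda$ or the power of $\alpha$ in the $\epsilon$-independent term of Theorem 5.4(b). It remains open whether an efficient algorithm can match Theorem 5.5 over its whole range of $\epsilon$.
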